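\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bRI}{\beta_{\rm RI}}
\newcommand{\bP}{\beta_{\rm prod}}

\title{A Schur-convex power envelope for general linear hypotheses on normal mean vectors and the limits of random integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\ \ We study how far the random integration test of $q$ linear restrictions on normal mean vectors can be improved. Tests are compared by their smallest power over the alternatives with a given between-group matrix, and they may be tuned to that matrix and to the covariance matrices. Suppose that the $q$ contrasts are uncorrelated and have a common covariance matrix. We prove that the power envelope of all tests is then strictly Schur-convex in the noncentrality roots, in every dimension and at every level. It follows that a product weight function matches any test with at most $q$ times as many observations, and we show that the factor $q$ is best possible. General weight functions lose at most an absolute constant at conventional levels and powers, and attain the envelope as $q\to\infty$ at a fixed level. For arbitrary unequal covariance matrices we give two-sided bounds on the envelope, and an example in which every weight function loses an unbounded factor.

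\section{Introduction}\label{sec1}

Comparing several groups on many variables requires a decision about how the variables are to be combined, and in high dimension this decision largely determines the power. Let $Y_{i1},\ldots,Y_{in_i}$, $i=1,\ldots,K$, be independent samples from $p$-dimensional populations with means $\mu_i$ and covariance matrices $\Sigma_i$. The general linear hypothesis testing (GLHT) problem is
\begin{equation}\label{H}
H_0:\widetilde GM=0\qquad\text{vs.}\qquad H_1:\widetilde GM\neq0,
\end{equation}
where $M=(\mu_1,\ldots,\mu_K)^T$ and $\widetilde G$ is a given $q\times K$ matrix of rank $q$. The two-sample problem has $q=1$, and one-way multivariate analysis of variance (MANOVA) has $q=K-1$.

The $L^2$-norm tests of \citet{BS} and \citet{CQ} were extended to \eqref{H} by \citet{ZGZ}. \citet{Jiang} proposed integrating squared projections against a product density. This random integration (RI) method inserts a weight matrix of the form ``diagonal plus rank one'' into the $L^2$-norm. \citet{Li} used such weights for MANOVA. \citet{CQP} developed the test for \eqref{H}, found its asymptotic power, and closed by asking about weight functions other than product densities. For two samples, \citet{Wang} recently obtained finite-sample comparisons between RI weights of fixed spectrum, together with power benchmarks for sparse alternatives.

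With several contrasts, the question of \citet{CQP} has a feature that is absent for two samples. The signal can be spread over several directions, with noncentrality roots $\lambda_1\ge\cdots\ge\lambda_q$, while a product weight singles out only one direction beyond the coordinate axes. To learn what this costs, one has to know how the best achievable power depends on the roots.

There is a classical literature on the dependence of power on the roots. \citet{EP} proved that a fully invariant MANOVA test with convex acceptance region has power that is Schur-convex in $(\sqrt{\lambda_1},\ldots,\sqrt{\lambda_q})$. \citet{PO} conjectured that every monotone invariant test has power increasing in each root. \citet{Matsuda} proved this in strict form and noted that the weak form follows from \citet{Sniady}. These results concern a fixed test that treats all directions alike, so they do not cover weighted tests. Moreover, neither ordering compares two different configurations with the same total $\sum_j\lambda_j$.

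In this article we make that comparison for the power envelope. We assume normal data and measure a test by its smallest power over the alternatives with a given between-group matrix. Tests may be tuned to that matrix and to the covariance matrices. When the contrasts are uncorrelated with a common covariance matrix, the results are as follows.
\begin{enumerate}
\item The envelope is strictly Schur-convex in $(\lambda_1,\ldots,\lambda_q)$. Equivalently, a noncentral Wishart distribution becomes strictly easier to tell from the central one, at every level, as its noncentrality is concentrated. In particular, no test does better than a $\chi^2_q$ test with noncentrality $\sum_j\lambda_j$, and this bound is attained only in rank one (Theorems \ref{th1} and \ref{th2}). To our knowledge this ordering is new.
\item Product weights match every test once the sample sizes are multiplied by $\sum_j\lambda_j/\lambda_1\le q$. For each configuration of the roots, no smaller factor works at all levels, signal strengths and dimensions (Theorems \ref{th3} and \ref{th5}).
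\item General weights need at most a factor $60$ for levels $\alpha\le1/8$ and powers between $1/2$ and $1-\alpha$. At a fixed level they attain the envelope as $q\to\infty$ (Theorems \ref{th3} and \ref{th4}).
\end{enumerate}
For arbitrary unequal covariance matrices, Theorem \ref{th2} bounds the envelope from both sides, and Theorem \ref{th6} shows that the loss of RI tests is unbounded.

Section \ref{sec2} defines the classes of tests and states the main results. Section \ref{sec3} gives the two examples, and Section \ref{sec4} concludes. The proofs are collected in the Appendix.

\section{Test procedure and main results}\label{sec2}

\subsection{Test procedure}

Let $D=\diag(1/n_1,\ldots,1/n_K)$ and $G=(g_1,\ldots,g_K)=(\widetilde GD\widetilde G^T)^{-1/2}\widetilde G$. Up to a scalar this is the normalization of \citet{CQP}; their display has exponent $1/2$, but the invariance that they state requires $-1/2$. With $\overline Y$ the $K\times p$ matrix of sample means, put
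$$X=G\overline Y,\qquad \Theta=GM,\qquad S=\Theta^T\Theta .$$
We call $S$ the between-group matrix. The stacked rows of $X$ have covariance matrix
\begin{equation}\label{Omega}
\Omega=\sum_{i=1}^K\frac{g_ig_i^T}{n_i}\otimes\Sigma_i,\qquad\text{where}\quad\sum_{i=1}^K\frac{g_ig_i^T}{n_i}=I_q .
\end{equation}

For a weight function $\omega$ on $\R^p$, the RI functional is
$$\int\|\Theta\delta\|^2\omega(\delta)\,d\delta=\tr(WS),\qquad W=\int\delta\delta^T\omega(\delta)\,d\delta .$$
A general weight function gives an arbitrary positive definite $W$. A product density gives $W=B+{\bf a}{\bf a}^T$ with $B$ diagonal. An \emph{RI test} rejects when
\begin{equation}\label{RI}
\tr(WX^TX)>\widehat c,
\end{equation}
where $W$ is nonrandom and $\widehat c$ is a constant or a function of the sample covariance matrices. The studentized test of \citet{CQP} has this form. We allow any nonzero $W\succeq0$, and any diagonal $B\succeq0$. This does not affect the results, since the power of a test with an exact constant critical value is continuous in $W$.

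Two alternatives have the same RI functional for every weight exactly when they have the same $S$. For a nonzero $S\succeq0$ of rank at most $q$ and a level $\alpha\in(0,1)$, we therefore define
\begin{equation}\label{maximin}
\beta^*(S)=\sup_\phi\ \inf_{M:\ \Theta^T\Theta=S}\E_M\phi .
\end{equation}
The supremum is over all level $\alpha$ tests based on the full data. They may be randomized and may depend on $S$ and on the $\Sigma_i$. Restricting it to RI tests defines $\bRI(S)$, and restricting it further to product weights defines $\bP(S)$. Thus $\bP\le\bRI\le\beta^*$.

\begin{remark}
Multiplying every $n_i$ by $c$ leaves $\Omega$ unchanged and turns $S$ into $cS$. A factor in front of $S$ is therefore a factor in sample size, apart from rounding.
\end{remark}

We next define the envelope. Write $\langle A,A'\rangle=\tr(A^TA')$. For $\lambda\in\R_+^q$, let $|\lambda|=\sum_j\lambda_j$ and $\Lambda=\diag(\lambda)$. Let $Z$ be a $q\times q$ matrix of independent standard normal variables, let $O$ be a Haar distributed orthogonal matrix, and put
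\begin{align}
L_\lambda&=e^{-|\lambda|/2}\E_O\exp\langle O\Lambda^{1/2},Z\rangle,\qquad C_\lambda(k)=\E(L_\lambda-k)_+,\nonumber\\
\pi_q(\lambda)&=\min_{k\ge0}\{k\alpha+C_\lambda(k)\}.\label{pi}
\end{align}
Here $L_\lambda$ is the likelihood ratio of the Wishart distribution with $q$ degrees of freedom, identity scale and noncentrality $\Lambda$ to the central one \citep{James}. By the Neyman--Pearson lemma, $\pi_q(\lambda)$ is the power of the most powerful level $\alpha$ test between them. The minimum in \eqref{pi} is attained at an upper $\alpha$ quantile of $L_\lambda$.

Let $h_k(x)$ be the power of the level $\alpha$ chi-square test with $k$ degrees of freedom at noncentrality $x$. Then $\pi_q(x,0,\ldots,0)=h_q(x)$.

\subsection{Main results}

We use the following conditions.
\begin{enumerate}
\item[(C1)] The samples are independent, with $Y_{ij}\sim N_p(\mu_i,\Sigma_i)$ and $\Sigma_i\succ0$.
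\item[(C2)] $\Omega=I_q\otimes\Sigma$ for some $\Sigma\succ0$.
\end{enumerate}

\begin{remark}
No relation between $p$ and the $n_i$ is assumed. Condition (C2) holds if the $\Sigma_i$ are equal, and for arbitrary $\Sigma_i$ if $q=1$. It also holds for $\Sigma_i=c_i\Sigma$ if $G$ is computed from $D=\diag(c_i/n_i)$. Our upper bounds on power apply in particular to tests that do not know the $\Sigma_i$. The tests that give our lower bounds use the $\Sigma_i$.
\end{remark}

The main theorem rests on two lemmas. The first orders the rows of a tilted orthogonal matrix.

\begin{lemma}\label{lem1}
Let $a,b,c\in\R^r$ with $b_1>\cdots>b_r$ and $c_1>\cdots>c_r$. Let $V$ have density proportional to $\exp(\sum_{i,j}a_ib_jV_{ij}^2)$ with respect to Haar measure on the orthogonal group $O(r)$. If $a_i>a_{i'}$, then
$$\sum_jc_j\E V_{ij}^2>\sum_jc_j\E V_{i'j}^2 .$$
\end{lemma}

For $r\le q$, let $Q$ consist of the first $r$ columns of $O$. For $A\in\R^{q\times r}$, put $J(A)=\E\exp\langle Q,A\rangle$, and let $R_1,\ldots,R_r$ be the columns of $\nabla\log J(A)$. Let $\mathcal C=\{y\in\R^r:y_1>\cdots>y_r>0\}$.

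\begin{lemma}\label{lem2}
The function $J$ depends only on the vector $y$ of singular values of $A$, and $\partial J/\partial y_j>0$ on $\mathcal C$. Let $A$ have independent columns $N_q(0,\lambda_jI_q)$ with all $\lambda_j>0$. Then the density of $y$ and the functions
$$\psi_j(\lambda,y)=\E(\|R_j\|^2\mid y)$$
are positive and continuous in $(\lambda,y)\in(0,\infty)^r\times\mathcal C$. Moreover, $\psi_i>\psi_j$ whenever $\lambda_i>\lambda_j$.
\end{lemma}

Write $\lambda\prec_w\lambda'$ if, for every $k$, the sum of the $k$ largest entries of $\lambda$ is at most that of $\lambda'$.

\begin{theorem}\label{th1}
Let $q\ge1$, and let $\lambda\prec_w\lambda'$ in $\R_+^q$, where $\lambda'$ is not a rearrangement of $\lambda$. Then $C_\lambda\le C_{\lambda'}$, and
$$\pi_q(\lambda)<\pi_q(\lambda')\qquad\text{for every }\alpha\in(0,1).$$
In particular, $\pi_q(\lambda)\le h_q(|\lambda|)$, with equality if and only if $\lambda$ has at most one nonzero entry.
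\end{theorem}

\begin{remark}
Since $\E L_\lambda=1$, the inequality $C_\lambda\le C_{\lambda'}$ says that the likelihood ratios are in convex order. Hence every $f$-divergence between the noncentral and central Wishart distributions is Schur-convex in the roots. This includes total variation, squared Hellinger distance and both Kullback--Leibler divergences. For a given total, equal roots are the hardest to detect.
\end{remark}

We now return to the GLHT problem. For $\Sigma\succ0$, let $\lambda(S,\Sigma)\in\R_+^q$ list the nonzero eigenvalues of $\Sigma^{-1}S$ in decreasing order, followed by zeros. Under (C2) we write $\lambda=\lambda(S,\Sigma)$.

\begin{theorem}\label{th2}
Assume (C1). Let $\Sigma_-,\Sigma_+\succ0$ satisfy $I_q\otimes\Sigma_-\preceq\Omega\preceq I_q\otimes\Sigma_+$, as they do if $\Sigma_-\preceq\Sigma_i\preceq\Sigma_+$ for all $i$. Then
$$\pi_q\{\lambda(S,\Sigma_+)\}\le\beta^*(S)\le\pi_q\{\lambda(S,\Sigma_-)\}\le h_q\{\tr(\Sigma_-^{-1}S)\},$$
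and the last inequality is strict unless $S$ has rank one. Under (C2), $\beta^*(S)=\pi_q(\lambda)$.
\end{theorem}

To compare RI tests with the envelope we need two more lemmas. Below, $C$ without a subscript denotes an absolute constant.

\begin{lemma}\label{lem3}
Under (C1) and (C2), $\bP(S)\ge h_q(\lambda_1)$. If in addition $\Sigma=I_p$, then
$$\bP(S)\le h_q(\lambda_1)+C\zeta^{1/5},\qquad \zeta=\Big(\sum_{j=1}^pS_{jj}^2\Big)^{1/2}.$$
\end{lemma}

\begin{lemma}\label{lem4}
For $\lambda\in\R_+^q$, put $\mathcal E(\lambda)=\sum_j\min(\lambda_j,\lambda_j^2/q)$. Then
$$\E L_\lambda^2=\E\exp\langle\Lambda,O\rangle\le\exp\{3\mathcal E(\lambda)/2\}.$$
\end{lemma}

\begin{theorem}\label{th3}
Assume (C1) and (C2), and let $\rho(\lambda)=|\lambda|/\lambda_1\le q$.
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,1)$, $\bP\{\rho(\lambda)S\}\ge\beta^*(S)$. In particular, $\bP(S)=\beta^*(S)$ if $S$ has rank one.
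\item[(ii)] If $\alpha\le1/8$ and $\beta^*(S)\ge1/2$, then $\bRI(60S)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

When there are many contrasts, the envelopes become explicit. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{th4}
Fix $\alpha$. Along any sequence of problems that satisfy (C1) and (C2) and have $q\to\infty$,
$$\beta^*(S)=\Phi\Big(-z_\alpha+\frac{\|\lambda\|_2}{\sqrt{2q}}\Big)+o(1),$$
and the RI test with $W=\Sigma^{-1}S\Sigma^{-1}$ and the exact critical value has power $\beta^*(S)+o(1)$. If $\Sigma=I_p$ and $\zeta\to0$, then
$$\bP(S)=\Phi\Big(-z_\alpha+\frac{\lambda_1}{\sqrt{2q}}\Big)+o(1).$$
\end{theorem}

In the last situation, product weights therefore lose the factor $\|\lambda\|_2/\lambda_1$, which can be as large as $\sqrt q$.

\begin{remark}\label{remA4}
All alternatives simulated by \citet{CQP} have rank one. By Theorem \ref{th3}(i), under (C2) such alternatives cannot reveal any loss from the product form itself. Their trace condition (A4) is a separate restriction. Let $\kappa$ be the ratio of the operator norm of $\Sigma^{1/2}W\Sigma^{1/2}$ to its Frobenius norm. Under (C1) and (C2), the power of a level $\alpha$ test \eqref{RI} is at most $\alpha+C(\kappa|\lambda|)^{1/5}$; see the proof of Lemma \ref{lem3}. For equal covariance matrices (A4) means $\kappa\to0$. Such weights therefore have no asymptotic power beyond $\alpha$ when $|\lambda|$ is bounded.
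\end{remark}

\section{Two examples}\label{sec3}

The first example shows that the factor in Theorem \ref{th3}(i) cannot be lowered for any configuration of the roots. The signal is spread evenly over many coordinates and the level is small. The better test is itself an RI test, with a weight that is not of product form.

\begin{theorem}\label{th5}
Let $\ell_1\ge\cdots\ge\ell_q\ge0$ with $\ell_1>0$. Let $0<c<\rho(\ell)$ and $\varepsilon>0$. There exist a level $\alpha$, a dimension $p$ and a matrix $S$, with $\lambda(S,I_p)$ proportional to $\ell$, such that under (C1) with all $\Sigma_i=I_p$,
$$\bRI(S)>1-\varepsilon\qquad\text{and}\qquad\bP(cS)<\varepsilon .$$
\end{theorem}

The second example shows that (C2) cannot be dropped from Theorem \ref{th3}, even in rank one. Each of three groups is noisy on its own third of the coordinates. A good test compares the two precise groups within each third. An RI test cannot do so, because it applies one $W$ to all contrasts.

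\begin{theorem}\label{th6}
Consider one-way MANOVA under (C1) with $K=3$, $n_1=n_2=n_3$ and $p$ divisible by $3$. Let $P_i$ be the projection onto the $i$th third of the coordinates. Let $\Sigma_i=\varepsilon I_p+(1-\varepsilon)P_i$ with $0<\varepsilon<1$, and $S=\eta{\bf 1}_p{\bf 1}_p^T/p$ with $0<\eta\le1$. Then
$$\beta^*(S)\ge h_3\Big(\frac{\eta}{2\varepsilon}\Big)\qquad\text{and}\qquad\bRI(S)\le\alpha+C\eta^{1/5}.$$
\end{theorem}

For $\eta=\sqrt\varepsilon\to0$, the first power tends to $1$ and the second to $\alpha$, uniformly in $p$.

\section{Concluding remarks}\label{sec4}

Under (C1) and (C2), and for the criterion \eqref{maximin}, the question about other weight functions has a sharp answer. No weight function, and no test of any other kind, saves more than the factor $\sum_j\lambda_j/\lambda_1$ in sample size over the best product weight. Non-product weights come arbitrarily close to this saving. With strongly unequal covariance matrices much more can be gained, but only by leaving the class \eqref{RI}.

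The tests that attain our bounds are tuned to $S$ and to the covariance matrices, and we have not studied the cost of learning them. We also do not know the exact value of $\beta^*(S)$ when (C2) fails, or the best constant in Theorem \ref{th3}(ii).

\begin{appendices}
\section{Technical details}

\subsection*{Proof of Lemma \ref{lem1}}

We first show that, for $a_1\ge\cdots\ge a_r$ and $b_1\ge\cdots\ge b_r$,
\begin{equation}\label{rows}
\sum_{j\le k}\E(V_{ij}^2-V_{i+1,j}^2)\ge0,\qquad 1\le i,k<r .
\end{equation}
The left side is continuous in $(a,b)$, so we may assume $a_1>\cdots>a_r$.

Let $N_t$ be an $r\times r$ matrix of independent standard Brownian motions, and put $F_t=\diag(a)+(N_t+N_t^T)/2$ for $0\le t\le1$. We use the one-particle eigenvector moment flow of \citet[Theorems 2.3 and 3.1]{BY}, which states the following. Almost surely the eigenvalues $b_1(t)>\cdots>b_r(t)$ of $F_t$ stay distinct. If $v_j(t)$ are the unit eigenvectors and $p_{ij}(t)$ is the conditional expectation of $\{e_i^Tv_j(t)\}^2$ given the whole eigenvalue path, then
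\begin{equation}\label{flow}
p_{ij}'=\sum_{l\ne j}\gamma_{jl}(p_{il}-p_{ij}),\qquad \gamma_{jl}(t)=\frac{\gamma_0}{\{b_j(t)-b_l(t)\}^2}.
\end{equation}
Here $\gamma_0>0$ is a normalizing constant. In our case $p_{ij}(0)=1\{i=j\}$.

Fix $i$ and an eigenvalue path. Put $x_j=p_{ij}-p_{i+1,j}$ and $d_k=\sum_{j\le k}x_j$. Then $d_0=d_r=0$ and $d_k(0)=1\{k=i\}$. Since $\gamma_{jl}=\gamma_{lj}$, equation \eqref{flow} gives
$$d_k'=\sum_{j\le k<l}\gamma_{jl}(x_l-x_j).$$
Substituting $x_j=d_j-d_{j-1}$ yields $d_k'=\sum_{j=1}^{r-1}\Gamma_{kj}d_j$, where
$$\Gamma_{kj}=\sum_{l>k}(\gamma_{j+1,l}-\gamma_{jl})\quad(j<k),\qquad
\Gamma_{kj}=\sum_{l\le k}(\gamma_{lj}-\gamma_{l,j+1})\quad(j>k).$$
Each difference is positive, because its first rate belongs to the closer pair of eigenvalues. The matrix $\Gamma(t)$ is continuous on $[0,1]$, so $\Gamma(t)+sI$ is entrywise nonnegative for some constant $s$. Picard iteration for $e^{st}d(t)$ now shows that $d(t)\ge0$. This is the usual criterion for stochastic monotonicity of a Markov chain \citep{KK}. \citet{Matsuda} applies the same positivity principle to the singular values themselves.

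The density of $F_1$ is proportional to $\exp\{\langle\diag(a),F\rangle-\tr(F^2)/2\}$. Hence, given $b(1)=b$, the matrix $F_1$ is distributed as $V\diag(b)V^T$ with $V$ as in the lemma. The left side of \eqref{rows} therefore equals $\E\{d_k(1)\mid b(1)=b\}\ge0$ for almost every $b$. The law of $b(1)$ has a positive density on the ordered vectors, so \eqref{rows} follows by continuity.

To finish, reorder the rows so that $a$ is decreasing, and let $a_i>a_{i'}$. By \eqref{rows}, $D_k=\sum_{j\le k}\E(V_{ij}^2-V_{i'j}^2)\ge0$, and $D_r=0$. Summation by parts gives
\begin{equation}\label{abel}
\sum_jc_j\E(V_{ij}^2-V_{i'j}^2)=\sum_{k<r}(c_k-c_{k+1})D_k .
\end{equation}
It remains to show that some $D_k$ is nonzero. Let $\xi=\sum_jb_j(V_{ij}^2-V_{i'j}^2)$. The density of $V$ is $\exp\{(a_i-a_{i'})\xi/2\}\,g(V)$, where $g>0$ is unchanged when rows $i$ and $i'$ are exchanged. That exchange reverses the sign of $\xi$, so
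$$\E\xi=\int\xi\sinh\{(a_i-a_{i'})\xi/2\}\,g(V)\,dV>0 .$$
The inequality is strict because $\xi$ is continuous and nonzero at $V=I_r$. By \eqref{abel} with $c=b$, some $D_k$ is positive. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem2}}

The law of $Q$ is invariant under orthogonal multiplication on either side. Hence $J$ is invariant and $\nabla\log J$ is equivariant. Let $A$ be rectangular diagonal with diagonal $y$. Changing the signs of row $j$ and column $j$ fixes $A$, so $\nabla\log J(A)$ is also diagonal. Its diagonal is
$$m=\nabla\Psi(y),\qquad \Psi(y)=\log\E\exp\Big(\sum_jy_jQ_{jj}\Big).$$
The function $\Psi$ is strictly convex, because the support of $(Q_{jj})_{j\le r}$ contains $\{\pm1\}^r$. It is also invariant under every signed permutation $\tau$. Thus $(m-\tau m)^T(y-\tau y)>0$ whenever $\tau y\ne y$. Taking $\tau$ to be a transposition or a single sign change gives
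$$m_1>\cdots>m_r>0\qquad\text{for }y\in\mathcal C .$$
This proves the first assertion. For general $A$ with $A^TA=V\diag(y_j^2)V^T$, equivariance gives $\|R_i\|^2=\sum_jm_j^2V_{ij}^2$.

The density of the random matrix $A$ is proportional to
$$\exp\Big\{-\sum_i\frac{(A^TA)_{ii}}{2\lambda_i}\Big\}=\exp\Big(\sum_{i,j}a_ib_jV_{ij}^2\Big),\qquad a_i=-\frac1{2\lambda_i},\quad b_j=y_j^2 .$$
In singular value coordinates, Lebesgue measure is a multiple of $\prod_{i<j}(y_i^2-y_j^2)\prod_jy_j^{q-r}\,dy$ times the uniform measures on the singular vectors. So the density of $y$ is positive and jointly continuous, and given $y$, the matrix $V$ has the law in Lemma \ref{lem1}. Therefore $\psi_i=\sum_jm_j^2\E(V_{ij}^2\mid y)$ is positive and continuous. The last assertion is Lemma \ref{lem1} with $c_j=m_j^2$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th1}}

The law of $L_\lambda$ is symmetric in the entries of $\lambda$. By \citet[2.B.1 and 5.A.9]{MOA}, one can pass from $\lambda$ to $\lambda'$ within $\R_+^q$ by permutations and finitely many steps of the following two kinds, with $s>0$:
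$$\text{(a)}\ \ \lambda'=\lambda+se_1,\qquad\qquad\text{(b)}\ \ \lambda'=\lambda+s(e_1-e_2)\ \text{ with }\lambda_1\ge\lambda_2\ge s .$$
The entries are not assumed to be sorted here. It suffices to treat one step. Put $\lambda(t)=(1-t)\lambda+t\lambda'$. For $0<t<1$ its support is constant, and we label it $\{1,\ldots,r\}$. Then $L_{\lambda(t)}$ is distributed as
$$L_t(y)=e^{-|\lambda(t)|/2}J(A),$$
where $A$ and $y$ are as in Lemma \ref{lem2} with parameter $\lambda(t)$.

We use Gaussian interpolation, as in the convexity inequality of \citet{Kahane}. Let $g\ge0$ be continuous with compact support in $(0,\infty)$, and put $f(x)=\int g(k)(x-k)_+\,dk$. Then $f'$ is bounded and $f''=g$. Let $\nabla_j$ and $\Delta_j$ be the gradient and Laplacian in the $j$th column of $A$. The columns of $Q$ are unit vectors, so $L=e^{-|\lambda|/2}J(A)$ satisfies $\Delta_jL=L$ and $\nabla_jL=LR_j$. The heat equation gives
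\begin{equation}\label{deriv}
\frac{\partial}{\partial\lambda_j}\E f(L)=\frac12\E\{\Delta_jf(L)-Lf'(L)\}=\frac12\E\{g(L)L^2\|R_j\|^2\}.
\end{equation}
Differentiation and integration by parts are justified because all the functions involved grow at most exponentially. Since $L$ is a function of $y$, we may replace $\|R_j\|^2$ in \eqref{deriv} by $\psi_j$.

The map $\lambda\mapsto\E f(L_\lambda)$ is continuous on $\R_+^q$ by dominated convergence. Integrating \eqref{deriv} along the segment therefore gives
\begin{equation}\label{key}
\int g(k)\{C_{\lambda'}(k)-C_\lambda(k)\}\,dk=\int_0^1\!\int_{\mathcal C}g\{L_t(y)\}\,w(t,y)\,dy\,dt .
\end{equation}
Here $w$ is the density of $y$ multiplied by $sL_t^2\psi_1/2$ in case (a), and by $sL_t^2(\psi_1-\psi_2)/2$ in case (b). In case (b), $\lambda_1(t)>\lambda_2(t)$ for $0<t<1$. So in both cases Lemma \ref{lem2} shows that $w$ is positive and continuous on $(0,1)\times\mathcal C$. As $g$ is arbitrary and $C_\lambda$, $C_{\lambda'}$ are continuous, $C_\lambda\le C_{\lambda'}$.

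For strictness, let $k$ be an upper $\alpha$ quantile of $L_{\lambda'}$. Since $J(A)>1$ for $A\ne0$, we have $k>e^{-|\lambda'|/2}$. Choose $t_0\in(0,1)$ with $e^{-|\lambda(t_0)|/2}<k$. Along each ray in $\mathcal C$ the function $J$ increases from $1$ to $\infty$, so $L_{t_0}(y^0)=k$ for some $y^0\in\mathcal C$. Also $\partial L_t/\partial y_1>0$. Fix a compact neighbourhood of $(t_0,y^0)$ in $(0,1)\times\mathcal C$. By the implicit function theorem, its part where $|L_t(y)-k|\le\varepsilon$ has measure at least a constant times $\varepsilon$, for small $\varepsilon$.

Take $g(x)=\{1-|x-k|/(2\varepsilon)\}_+$ in \eqref{key}. The right side is at least a positive constant times $\varepsilon$, and the left side is $2\varepsilon\{C_{\lambda'}(k)-C_\lambda(k)+o(1)\}$. Hence $C_\lambda(k)<C_{\lambda'}(k)$, and
$$\pi_q(\lambda)\le k\alpha+C_\lambda(k)<k\alpha+C_{\lambda'}(k)=\pi_q(\lambda').$$
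The last assertion follows from $\lambda\prec_w(|\lambda|,0,\ldots,0)$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th2}}

We first reduce to tests based on $X$. Let $\mathcal V=\diag(\Sigma_1/n_1,\ldots,\Sigma_K/n_K)$, and let $\mu$, $\theta$ and $x$ be the stacked rows of $M$, $\Theta$ and $X$. Consider the submodel $\mu=\mathcal V(G^T\otimes I_p)\Omega^{-1}\theta$. It contains exactly one $M$ for each $\Theta$, with $M=0$ for $\Theta=0$. Its log-likelihood ratio is $\theta^T\Omega^{-1}x-\theta^T\Omega^{-1}\theta/2$, so $X$ is sufficient for it. Every level $\alpha$ test is thus matched on the submodel by a level $\alpha$ test based on $X$, whose power depends only on $\Theta$. So \eqref{maximin} may be computed from $X$ alone.

Suppose that $\Omega=I_q\otimes\Sigma$. We use the standard invariance argument. Write $\Sigma^{-1/2}S\Sigma^{-1/2}=\sum_{j\le r}\lambda_jv_jv_j^T$, where $r$ is the rank of $S$ and the $v_j$ are orthonormal. The alternatives in \eqref{maximin} are given by $\Theta\Sigma^{-1/2}=\sum_{j\le r}\sqrt{\lambda_j}\,u_jv_j^T$, where $u_1,\ldots,u_r$ range over the orthonormal systems in $\R^q$. The vectors
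\begin{equation}\label{cols}
X_j=X\Sigma^{-1/2}v_j\sim N_q(\sqrt{\lambda_j}\,u_j,I_q),\qquad j\le r,
\end{equation}
are independent. Averaging the likelihood ratio uniformly over $(u_j)$ gives $L_\lambda$, with the $X_j$ in place of the first $r$ columns of $Z$. The average power of a level $\alpha$ test is therefore at most $\pi_q(\lambda)$. The Neyman--Pearson test is invariant under $X\mapsto OX$, so it has this power at every $(u_j)$. Hence $\beta^*(S)=\pi_q(\lambda)$.

In general, adding independent normal noise turns covariance $I_q\otimes\Sigma_-$ into $\Omega$, and $\Omega$ into $I_q\otimes\Sigma_+$. Adding noise cannot raise the maximin power, which gives the first two inequalities. The third is Theorem \ref{th1}. The sufficient condition on the $\Sigma_i$ follows from \eqref{Omega}. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem3}}

For the lower bound take $B=0$ and ${\bf a}=\Sigma^{-1/2}v_1$. By \eqref{cols}, the statistic is $\|X_1\|^2\sim\chi_q^2(\lambda_1)$.

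For the upper bound we use the inequality of \citet{CW}: a nonzero polynomial $f$ of degree at most two in a normal vector satisfies $P\{|f|\le\varepsilon(\E f^2)^{1/2}\}\le C\sqrt\varepsilon$. Let $T'$ be such a polynomial with $\Var T'\ge2/9$, and let $\E(T-T')^2\le5x$. Then $P(T>c)-P(T'>c)\le C\sqrt\varepsilon+5x/\varepsilon^2$ for all $c$ and $\varepsilon>0$. The choice $\varepsilon=x^{2/5}$ gives
\begin{equation}\label{pert}
P(T>\widehat c)\le P(T'>\widehat c)+Cx^{1/5}
\end{equation}
for every $\widehat c$ independent of $(T,T')$. Under (C1), the threshold in \eqref{RI} is independent of $X$, and its law does not depend on $M$.

Let $\Sigma=I_p$. We may assume $\zeta\le1$ and $\|W\|_F=1$. Since $\langle B,{\bf a}{\bf a}^T\rangle\ge0$, we have $\|B\|_F\le1$. Fix $\Theta$ with $\Theta^T\Theta=S$, and choose a unit vector $u$ with $\Theta{\bf a}\in\R u$. Put $\Theta'=uu^T\Theta$. This matrix has rank at most one, $\|\Theta'\|_F^2\le\lambda_1$ and $\Theta'{\bf a}=\Theta{\bf a}$. The columns $d_j$ of $\Theta-\Theta'$ are orthogonal to $u$ and satisfy $\|d_j\|^2\le S_{jj}$.

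Let $T$ and $T'$ be the values of $\tr(WX^TX)$ at $X=\Theta+N$ and $X=\Theta'+N$, where $N$ is standard normal with columns $N_j$. Then
$$T-T'=\sum_jB_{jj}(\|d_j\|^2+2d_j^TN_j),\qquad \E(T-T')^2\le\zeta^2+4\zeta\le5\zeta,$$
and $\Var T'\ge2q$. The test has the same power at all $O\Theta'$, so $P(T'>\widehat c)\le h_q(\lambda_1)$ by Theorem \ref{th2}. Now \eqref{pert} gives the upper bound.

For Remark \ref{remA4}, whiten the data, normalize $\|W\|_F=1$, and take $\Theta'=0$. Then $\E(T-T')^2\le\kappa^2|\lambda|^2+4\kappa^2|\lambda|$. This is at most $5\kappa|\lambda|$ when $\kappa|\lambda|\le1$, so \eqref{pert} applies again. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem4}}

Write $L_\lambda^2$ with two independent copies $O$ and $O'$, and integrate over $Z$. This gives $\E L_\lambda^2=\E\exp\langle\Lambda,O^TO'\rangle$, and $O^TO'$ is Haar distributed.

For the inequality we use the familiar comparison through the polar decomposition \citep{MP}. Write $Z=O(Z^TZ)^{1/2}$. The two factors are independent, and $\E(Z\mid O)=(\E s)O$, where $s$ is a uniformly chosen singular value of $Z$. We have $\E s^2=q$ and $\E s^4=q(2q+1)\le3q^2$. H\"older's inequality gives $(\E s)^2\ge(\E s^2)^3/\E s^4\ge q/3$. By Jensen's inequality, for every $q\times q$ matrix $A$,
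$$\E\exp\langle A,O\rangle\le\E\exp(\langle A,Z\rangle/\E s)\le\exp\{3\|A\|_F^2/(2q)\}.$$
Apply this to the part of $\Lambda$ with $\lambda_j\le q$, and use $O_{jj}\le1$ for the rest. \hfill$\square$

\subsection*{Proof of Theorem \ref{th3}}

(i) By Lemma \ref{lem3} and Theorem \ref{th2},
$$\bP\{\rho(\lambda)S\}\ge h_q\{\rho(\lambda)\lambda_1\}=h_q(|\lambda|)\ge\beta^*(S).$$

(ii) Put $x=\log(1/\alpha)\ge\log8$ and $\mathcal E=\mathcal E(\lambda)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem4},
$$1/4\le\pi_q(\lambda)^2\le\alpha\exp(3\mathcal E/2).$$
Hence $3\mathcal E/2\ge x-\log4\ge x/3$, that is, $x\le4.5\,\mathcal E$.

Let $w_j=\min(1,\lambda_j/q)$ and $T=\sum_jw_j(\|X_j\|^2-q)$, with $X_j$ defined in \eqref{cols}. Rejecting for large $T$ is an RI test. The weights satisfy
$$\sum_jw_j\lambda_j=\mathcal E,\qquad q\sum_jw_j^2\le\mathcal E,\qquad\sum_jw_j^2\lambda_j\le\mathcal E .$$
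Lemma 1 of \citet{LM} states that, for independent standard normal $\xi_i$ and $c_i\ge0$, the sum $\sum_ic_i(\xi_i^2-1)$ exceeds $2\|c\|_2\sqrt x+2\|c\|_\infty x$ with probability at most $e^{-x}$. So the critical value of $T$ is at most $(2\sqrt{4.5}+9)\mathcal E$.

Under the alternative $60S$, $\E T=60\mathcal E$. For $\xi\sim N(m,1)$ and $s\ge0$,
$$\log\E e^{-s\xi^2}=-\tfrac12\log(1+2s)-\frac{sm^2}{1+2s}\le-s(1+m^2)+s^2(1+2m^2).$$
Thus $\log\E e^{-s(T-\E T)}\le s^2\sum_jw_j^2(q+120\lambda_j)\le121s^2\mathcal E$. By Chernoff's bound, with probability at least $1-e^{-x}=1-\alpha$,
$$T>60\mathcal E-22\sqrt{\mathcal Ex}\ge(60-22\sqrt{4.5})\mathcal E .$$
This exceeds the critical value, because $24\sqrt{4.5}<51$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th4}}

Put $\delta_q=\|\lambda\|_2/\sqrt{2q}$. By passing to subsequences, we may assume $\delta_q\to\delta\in[0,\infty]$. The RI test in the theorem rejects for large values of
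$$U=\frac{\sum_j\lambda_j(\|X_j\|^2-q)}{\sqrt{2q}\,\|\lambda\|_2}.$$
Under $H_0$, this is a sum of independent centred $\chi_1^2$ variables with coefficients at most $(2q)^{-1/2}$ and total variance one. So it converges in law to $\xi\sim N(0,1)$. Under the alternative, \eqref{cols} shows that $U$ is the null statistic plus $\delta_q$ plus a centred normal variable. The variance of that variable is at most $2\lambda_1/q\le\delta_q\sqrt{8/q}$. The power therefore tends to $\Phi(\delta-z_\alpha)$, also when $\delta=\infty$.

It remains to bound $\pi_q(\lambda)$ from above when $\delta<\infty$. \citet{DDN} proved that $\langle A_q,O\rangle$ converges in law to $N(0,1)$ for nonrandom $q\times q$ matrices with $\|A_q\|_F^2=q$. Hence $\langle\Lambda,O\rangle$ converges in law to $N(0,2\delta^2)$. Lemma \ref{lem4}, applied to $2\lambda$, gives uniform integrability of $\exp\langle\Lambda,O\rangle$. So $\E L_\lambda^2\to e^{\delta^2}$.

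Let $f(u)=e^{\delta u-\delta^2/2}$ and $f_m=\min(f,m)$. Under $H_0$, $\E\{L_\lambda f_m(U)\}$ equals the expectation of $f_m(U)$ under the alternative. Therefore
$$\E\{L_\lambda-f_m(U)\}^2\to e^{\delta^2}-2\E f_m(\xi+\delta)+\E f_m(\xi)^2=\E\{f(\xi)-f_m(\xi)\}^2 .$$
The limit tends to zero as $m\to\infty$, so $C_\lambda(k)\to\E\{f(\xi)-k\}_+$ for every $k$. Taking $k=f(z_\alpha)$ in \eqref{pi} gives $\limsup\pi_q(\lambda)\le\Phi(\delta-z_\alpha)$. This proves the first two assertions.

For the last one, Lemma \ref{lem3} gives $\bP(S)=\pi_q(\lambda_1,0,\ldots,0)+o(1)$, and we apply the formula just proved. \hfill$\square$

\subsection*{Proof of Theorem \ref{th5}}

Let $r$ be the number of nonzero $\ell_j$. Choose $s$ with $c\ell_1<s<|\ell|$, and put $\alpha=e^{-st/2}$. For fixed $k$ and $t\to\infty$, the upper $\alpha$ quantile of $\chi_k^2$ is $st\{1+o(1)\}$, and $\chi_k^2(xt)/t\to x$ in probability. We can therefore fix $t$ so large that
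$$h_{qr}(t|\ell|)>1-\varepsilon\qquad\text{and}\qquad h_q(ct\ell_1)<\varepsilon/2 .$$
Let $p\ge r$ be a power of two, and let $v_1,\ldots,v_r$ be normalized columns of a Hadamard matrix of order $p$. Put $S=t\sum_j\ell_jv_jv_j^T$. The RI test with $W=\sum_jv_jv_j^T$ has power $h_{qr}(t|\ell|)$. All diagonal entries of $cS$ equal $ct|\ell|/p$, so Lemma \ref{lem3} gives
$$\bP(cS)\le h_q(ct\ell_1)+C(ct|\ell|/\sqrt p)^{1/5}.$$
This is less than $\varepsilon$ for large $p$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th6}}

The vectors $u_i=g_i/\sqrt{n_i}\in\R^2$ satisfy $\sum_iu_iu_i^T=I_2$ and $\|u_i\|^2=2/3$. Let $w_i$ be a unit vector orthogonal to $u_i$. Then $\sum_iw_iw_i^T=\frac32I_2$. Let $v_i$ be the normalized indicator vector of the $i$th third of the coordinates.

The alternatives are $\Theta=\sqrt{\eta/p}\;u{\bf 1}_p^T$ with $\|u\|=1$. By \eqref{Omega}, the vectors $Xv_i$ are independent, with mean $\sqrt{\eta/3}\,u$ and covariance matrix $\varepsilon I_2+(1-\varepsilon)u_iu_i^T$. Hence, for every $u$,
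$$\varepsilon^{-1}\sum_{i=1}^3(w_i^TXv_i)^2\sim\chi_3^2\Big(\frac{\eta}{2\varepsilon}\Big),$$
and the same statistic is central under $H_0$. This proves the first inequality.

Now let $W$ have largest eigenvalue $1$, with unit eigenvector $e$. Write $X=\Theta+N$, and put $T=\tr(WX^TX)$ and $T'=\tr(WN^TN)$. Since $\Omega\preceq I$,
$$T-T'=\tr(WS)+2\langle\Theta W,N\rangle,\qquad\E(T-T')^2\le\eta^2+4\eta\le5\eta .$$
The vector $NW^{1/2}e=Ne\in\R^2$ satisfies $\E\|Ne\|^2=\frac23e^T(\Sigma_1+\Sigma_2+\Sigma_3)e\ge\frac23$. So the covariance matrix of the entries of $NW^{1/2}$ has an eigenvalue of at least $1/3$. Since $T'=\|NW^{1/2}\|_F^2$, it follows that $\Var T'\ge2/9$. The second inequality now follows from \eqref{pert}. \hfill$\square$

\end{appendices}

\end{document}
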